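# Recursive Inner–Outer Iteration in General Norms and the Quantum Complexity of Matrix Games and Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** We apply an inner–outer iteration recursively, with a regularizer that is strongly convex in an arbitrary norm. Almost all matrix–vector products of the resulting method may be computed very inaccurately. As a consequence, a quantum computer finds an $\epsilon$-equilibrium of an $N\times N$ matrix game in time $\min\{\sqrt N/\epsilon^2,\,N/\epsilon\}$, up to logarithms and an arbitrarily small power of $1/\epsilon$. A matching lower bound determines the quantum query complexity of matrix games, up to the same factors, for all $N$ and $\epsilon$. The method also attains the known quantum lower bound $\sqrt d/\epsilon^{1.5}$ for Lasso whenever $d\ge 1/\epsilon^2$.

## 1 Introduction

We consider two basic problems about linear predictors in the $L_1$ geometry. The first is the matrix game, which includes $L_1$ margin maximization. Given $A\in[-1,1]^{N\times N}$, the goal is to find an **$\epsilon$-equilibrium**, that is, probability vectors $x,y$ with
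$$\operatorname{gap}(x,y):=\max_i (Ay)_i-\min_j (A^\top x)_j\le\epsilon. \tag{1}$$
The second is loss minimization. Given $x_1,\dots,x_n\in[-1,1]^d$ and convex losses $\phi_i$, the goal is to find an $\epsilon$-accurate solution of
$$\min_{\|w\|_1\le1}P(w)\qquad\text{where}\qquad P(w)=\frac1n\sum_{i=1}^n\phi_i(x_i^\top w). \tag{2}$$
For example, the squared loss gives the Lasso problem.

Shalev-Shwartz and Zhang [21] used an inner–outer iteration to minimize a regularized loss with condition number $\kappa$ in time $\tilde O(d(n+\sqrt{n\kappa}))$. They asked whether the factor $\sqrt n$ can be removed, and whether their procedure extends to general norms. The factor is necessary for generic finite sums [24]. It also appears in the variance-reduced runtime $\tilde O(N(N+\sqrt N/\epsilon))$ for games [8].

We show that an inner–outer iteration for general norms, applied recursively, removes this factor for games on a quantum computer. The runtime becomes essentially $N/\epsilon$. When $N>1/\epsilon^2$, a lazy implementation of the same method takes time essentially $\sqrt N/\epsilon^2$. This is a full quadratic speedup in $N$ over the classical sublinear algorithm, with the same power of $\epsilon$. We prove that neither bound can be improved, except by reading the whole matrix.

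The table below compares these results with earlier ones. It omits logarithmic terms and, in our upper bounds, a factor $\epsilon^{-\nu}$ with an arbitrarily small constant $\nu>0$.

| Problem | Source | Bound |
|---|---|---|
| Matrix game | classical [11] | $N/\epsilon^2$ |
| | classical [8] | $N^2+N^{1.5}/\epsilon$ |
| | quantum [3] | $\sqrt N/\epsilon^3$ |
| | quantum [10]; also [5], with an additive $1/\epsilon^3$ | $\sqrt N/\epsilon^{2.5}$ |
| | quantum lower bound [16] | $\sqrt N$ |
| | **This paper**, quantum | $\min\{\sqrt N/\epsilon^2,\ N/\epsilon\}$ |
| | **This paper**, quantum lower bound | $\min\{\sqrt N/\epsilon^2,\ N/\epsilon,\ N^2\}$ |
| Lasso | quantum [9] | $\sqrt d/\epsilon^2$ |
| | quantum lower bound [9] | $\sqrt d/\epsilon^{1.5}$ |
| | **This paper**, quantum | $\sqrt d/\epsilon^{1.5}+1/\epsilon^{2.5}$ |

**Technical contribution:** There are two ideas. On a quantum computer, a matrix–vector product with relative error $\delta$ has a cost proportional to $1/\delta$. A first-order method that makes $T$ steps with unbiased products typically needs $\delta\approx T^{-1/2}$ in each step, so it pays $T^{3/2}$. Our first idea is to solve each inner problem by another inner–outer iteration. For each scale $\tau\le T$, the method requests about $T/\tau$ products with error about $1/\tau$, so it pays about $T$ in total. The errors may be adversarial. Bregman divergences have no triangle inequality, so the recursion needs a suitable notion of approximate solution, which we give in (4).

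The second idea is to run this method without writing its vectors down. The entire history of one coordinate can be recomputed in time about $T$. A stability property of the recursion shows that every such recomputation gives nearly the same answer. Quantum search can therefore find the few coordinates that matter.

**Additional related work:** The inner–outer iteration of [21] was developed into a general tool in [17]. Accelerated finite-sum rates in general norms were obtained by direct methods in [14, 1]. Our contribution concerns the accuracy of the products; the number of exact products is studied in [13].

Our outer loop is an inexact Bregman proximal point method, in the tradition of [23, 18]. Multiplying only the difference from a reference point is the variance reduction technique of [8], and chaining reference points is an idea of [19]. Quantum variance reduction is developed in [22, 25].

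The fact that $k$ samples from a distribution on $N$ points cost $\sqrt{Nk}$ quantum queries is due to [12]. Sampling at this cost underlies the algorithms of [5, 10]. Our sampler combines it with coordinated sampling [7].

A very recent preprint [26] also applies Heisenberg-scaling estimation to zero-sum games. We have not been able to consult its text and make no claim about its bounds.

## 2 Preliminaries

Let $\|\cdot\|$ be a norm on a Euclidean space, with dual norm $\|\cdot\|_*$. Let $\psi$ be a closed function that is $1$-strongly convex with respect to $\|\cdot\|$ and has a bounded domain $\mathcal Z$. The **mirror map** and the **divergence** are
$$z(\omega)=\nabla\psi^*(\omega),\qquad D(u,\omega)=\psi(u)+\psi^*(\omega)-\langle\omega,u\rangle\ge0 .$$
Since $\psi^*$ is $1$-smooth, $D(z(\omega'),\omega)\le\frac12\|\omega-\omega'\|_*^2$.

We fix a metric $\operatorname{dist}$ on $\mathcal Z$ and a number $\Delta\ge1$ such that
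$$\|u-u'\|\le\operatorname{dist}(u,u')\le\Delta,\qquad D(u,\omega)\ge\tfrac12\operatorname{dist}(u,z(\omega))^2. \tag{3}$$
The metric of the norm always qualifies. On the simplex we will use a larger one.

Let $J$ be a skew-symmetric matrix with $\|Jv\|_*\le\|v\|$ for all $v$. For $a,a'\in\mathcal Z$, a **product of accuracy $\delta$**, denoted $\operatorname{Prod}(a',a,\delta)$, is any vector $g$ with
$$\|g-J(a'-a)\|_*\le\delta\operatorname{dist}(a',a).$$
We call the right-hand side the **tolerance** of the product.

For $\tau>0$ and an **anchor** $a\in\mathcal Z$, the **problem** $(\tau,\theta,a)$ is to find $z^*$ such that
$$z^*=z(\theta^*),\qquad\text{where}\qquad\theta^*=\theta-\tau J(z^*-a).$$
The solution exists and is unique because $\partial\psi+\tau J$ is maximal and strongly monotone. We say that $\omega$ is a **$\rho$-solution** if there is a **witness** $u\in\mathcal Z$ with
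$$\|\omega-\theta+\tau J(u-a)\|_*^2+2D(u,\omega)\le\rho^2. \tag{4}$$
Witnesses appear only in the analysis. Both definitions depend on $(\theta,a)$ only through $\theta+\tau Ja$.

Our **quantum model** is that of [3, 5, 10]. Entries of the data matrix can be queried in superposition, and classical memory can be read in superposition (QRAM). Arithmetic operations and evaluations of $\phi_i'$ have unit cost. The output is a classical list of nonzero coordinates.

A probability is **negligible** if it is at most $(N/\epsilon)^{-c}$ for a constant $c$ as large as we wish; for problem (2) we take $N=2d$. Our subroutines fail with negligible probability and are called polynomially many times, so we treat them as always succeeding.

We use amplitude amplification and estimation [6], mostly in the following form. Let $v$ have $s$ nonzero entries, and let $A$ have entries in $[-1,1]$. After $\tilde O(s)$ preprocessing, a circuit of size $\tilde O(1/\delta)$ maps $i$ to a number
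$$(Av)_i\pm\delta\|v\|_1. \tag{5}$$
Indeed, $(Av)_i/\|v\|_1$ is the mean of $A_{ij}\operatorname{sign}(v_j)$ when $j$ is drawn with probability $|v_j|/\|v\|_1$.

## 3 Main Results

Section 3.1 describes the recursive procedure, which is classical. Section 3.2 states the quantum runtimes and Section 3.3 the lower bound. Theorem 1 is proved in Section 4, and Theorems 2 and 3 in Section 5. The remaining proofs are in the appendix.

### 3.1 Recursive Inner–Outer Iteration

The procedure $\operatorname{Solve}_\ell(\theta,a)$ treats the problem $(\tau_\ell,\theta,a)$. It works in epochs. An epoch solves a sequence of problems whose regularization is $B$ times stronger. Its error is a constant fraction of the distance from the anchor to the solution. Between epochs the anchor moves to the latest iterate, and this is the only place where $J$ is used.

> **Procedure Recursive Inner–Outer Iteration**
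>
> **Input:** $T\ge1$, a vector $\theta$, an integer $L\ge2$, and $\zeta\in(0,1/4]$.
>
> **Define** $B=(150T)^{1/(L-1)}$, $\ \eta=\frac1{100B}$, $\ \tau_\ell=TB^{\ell-L}$, $\ S=\lceil\log_4\frac{\Delta}{\eta\zeta}\rceil$,
> $\zeta_\ell=\zeta\,(50SB)^{\ell-L}$, $\ \Lambda\ge\|\theta\|_*+2LST\Delta$, $\ M=\lceil2B\ln(2\Lambda/\zeta_0)\rceil$.
>
> **Output** $\operatorname{Solve}_L(\theta,z(0))$.
>
> $\operatorname{Solve}_0(\theta,a)$: return $\theta$.
>
> $\operatorname{Epoch}_\ell(\theta,a)$:
> - Let $\omega_0=\theta$.
> - For $t=1,\dots,M$, let $\omega_t=\operatorname{Solve}_{\ell-1}\big((1-\tfrac1B)\omega_{t-1}+\tfrac1B\theta,\ a\big)$.
> - Return $\omega_M$.
>
> $\operatorname{Solve}_\ell(\theta,a)$ for $\ell\ge1$:
> - Let $\theta_0=\theta$ and $a_0=a$.
> - For $s=0,\dots,S-1$:
>   - $a_{s+1}=z(\operatorname{Epoch}_\ell(\theta_s,a_s))$
>   - $g_s=\operatorname{Prod}\big(a_{s+1},a_s,\frac{\eta}{4\tau_\ell}\big)$
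>   - $\theta_{s+1}=\theta_s-\tau_\ell\,g_s$
> - Return $\operatorname{Epoch}_\ell(\theta_S,a_S)$.

Every dual vector formed during a call equals the input $\theta$ of that call plus a combination $\sum_jc_jg_j$ of the products requested during the call. The coefficients $c_j$ depend only on the parameters. The **sensitivity** of the vector, relative to that call, is $\sum_j|c_j|\cdot(\text{tolerance of }g_j)$.

**Theorem 1.** *Fix $L$, and let $\omega$ be the output of the procedure. The following hold for every valid choice of the products.*

1. *Correctness: $z(\omega)$ is within distance $\zeta$ of the solution of the problem $(T,\theta+e,z(0))$. Here*
$$e=T\sum_{s=0}^{S-1}\big(J(a_{s+1}-a_s)-g_s\big)$$
*involves only the $S$ products of the top level, which have accuracy $\eta/(4T)$.*
2. *Cost: the requested accuracies satisfy $\delta_j\le1$ and $\sum_j1/\delta_j=\tilde O(BT)$. There are $\tilde O(BT)$ vector operations.*
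3. *Stability: every dual vector formed during the run has norm at most $\Lambda$, and sensitivity at most $L\Delta$ relative to the top call.*

*The notation $\tilde O$ hides a polynomial in $\log(\Lambda/\zeta)$ that depends on $L$.*

### 3.2 Quantum Runtime

From now on $\nu>0$ is an arbitrary constant. The constants and the powers of logarithms hidden by $O$ and $\tilde O$ may depend on $\nu$.

**Theorem 2.** *There is a quantum algorithm that, with probability at least $2/3$, outputs an $\epsilon$-equilibrium of $A\in[-1,1]^{N\times N}$ in time*
$$\tilde O\left(\epsilon^{-\nu}\min\left\{\frac{\sqrt N}{\epsilon^2},\ \frac N\epsilon\right\}\right).$$

Rectangular games are covered by duplicating rows or columns.

**Theorem 3.** *Suppose that each $\phi_i$ is convex, $1$-Lipschitz and $(1/\gamma)$-smooth, where $\epsilon\le\gamma\le1$. There is a quantum algorithm that, with probability at least $2/3$, outputs an $\epsilon$-accurate solution of (2) in time*
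$$\tilde O\left(\frac{\epsilon^{-\nu}}{\sqrt{\gamma\epsilon}}\left(\frac{\sqrt d}{\epsilon}+\frac1{\epsilon^2}\right)\right).$$

### 3.3 Lower Bound

**Theorem 4.** *There are constants $c,\epsilon_0>0$ and $N_0$ such that the following holds for all $N\ge N_0$ and $\epsilon\le\epsilon_0$. Every quantum algorithm that outputs an $\epsilon$-equilibrium of each $A\in[-1,1]^{N\times N}$ with probability at least $2/3$ makes at least*
$$c\,\min\left\{\frac{\sqrt N}{\epsilon^2},\ \frac N\epsilon,\ N^2\right\}$$
*queries.*

Since $N^2$ queries reveal the matrix, Theorems 2 and 4 determine the query complexity up to a factor $\tilde O(\epsilon^{-\nu})$.

## 4 Proof of Theorem 1

We begin with the cost. There are $((S+1)M)^{L-\ell}=\tilde O(B^{L-\ell})$ calls to $\operatorname{Solve}_\ell$. For $\ell\ge1$, each call requests $S$ products with $1/\delta=400B\tau_\ell$. This number exceeds $1$ because $\tau_1=1/150$. Each level therefore contributes $\tilde O(BT)$ to $\sum_j1/\delta_j$. The number of vector operations is $\tilde O(B^L)=\tilde O(BT)$.

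Next we bound the norms. Let $v_t$ be the output minus the input of the $t$'th inner call of an epoch. Then
$$\omega_t-\theta=\sum_{j=1}^t(1-1/B)^{t-j}\,v_j. \tag{6}$$
Every product has norm at most $2\Delta$. By (6) and induction on $\ell$, every dual vector formed during $\operatorname{Solve}_\ell(\theta,a)$ is within $2\ell S\tau_\ell\Delta$ of $\theta$. Hence all dual vectors have norm at most $\Lambda$. Every anchor is the mirror image of such a vector or of $0$. So every epoch has $D(a,\theta)\le2\Lambda^2$, and the choice of $M$ gives
$$2(1-1/B)^M D(a,\theta)\le\zeta_0^2. \tag{7}$$

The first lemma records two properties of definition (4).

**Lemma 1.** *Let $\omega$ be a $\rho$-solution of $(\tau,\theta,a)$ with witness $u$. Then $z^*$ and $u$ are both within distance $\rho$ of $z(\omega)$. If $\theta+\tau Ja$ is changed by a vector of norm at most $\varepsilon$, then $\omega$ is a $(\rho+\varepsilon)$-solution of the new problem.*

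*Proof.* The claim about $u$ follows from (3), and the last claim follows from the triangle inequality. Let $e=\omega-\theta+\tau J(u-a)$, so that $\omega-\theta^*=e-\tau J(u-z^*)$. Using $D(z^*,\theta^*)=0$, skew-symmetry and (3),
$$D(z^*,\omega)+D(u,\theta^*)-D(u,\omega)=\langle\omega-\theta^*,u-z^*\rangle=\langle e,u-z^*\rangle\le\tfrac12\|e\|_*^2+D(u,\theta^*).$$
Thus $2D(z^*,\omega)\le\rho^2$, and (3) completes the proof. ∎

We prove the following statement by induction on $\ell$.

> $(\mathrm H_\ell)$ In every call to $\operatorname{Solve}_\ell(\theta,a)$, the output is a $\rho$-solution of $(\tau_\ell,\theta,a)$ and has sensitivity at most $\rho$, where $\rho=\eta\operatorname{dist}(z^*,a)+\zeta_\ell$.

For $\ell=0$, take the witness $z^*$. Both terms in (4) are at most $\|\theta-\theta^*\|_*^2\le\tau_0^2\operatorname{dist}(z^*,a)^2$. We have $\sqrt2\,\tau_0=\sqrt2/(150B)\le\eta$, and the sensitivity is zero. This proves $(\mathrm H_0)$.

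The main step is the analysis of one epoch.

**Lemma 2.** *Assume $(\mathrm H_{\ell-1})$. Let $z^*$ solve $(\tau_\ell,\theta,a)$ and let $r=\operatorname{dist}(z^*,a)$. Then $\operatorname{Epoch}_\ell(\theta,a)$ returns an $R$-solution of sensitivity at most $R$, where $R=r/5+25B\zeta_{\ell-1}$.*

*Proof.* Write $\tau=\tau_\ell$ and $q=1/B$. Let $z_t^*$ be the solution of the $t$'th inner problem, and let $\rho_t=\eta\operatorname{dist}(z_t^*,a)+\zeta_{\ell-1}$. By $(\mathrm H_{\ell-1})$ there are $u_t\in\mathcal Z$ and $e_t$ with
$$\omega_t=(1-q)\omega_{t-1}+q\big(\theta-\tau J(u_t-a)\big)+e_t,\qquad\|e_t\|_*^2+2D(u_t,\omega_t)\le\rho_t^2. \tag{8}$$
For $u,z\in\mathcal Z$ define
$$G(u,z)=\psi(u)-\psi(z)+\langle\theta-\tau J(u-a),\,z-u\rangle .$$
By skew-symmetry we may replace $J(u-a)$ by $J(z-a)$ in this formula. Therefore $G$ is convex in $u$, and $G(u,z^*)=D(u,\theta^*)$. Also, $D(z,\theta)+G(a,z)=D(a,\theta)$.

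The quantity $D(z,\omega)-D(u_t,\omega)=\psi(z)-\psi(u_t)-\langle\omega,z-u_t\rangle$ is affine in $\omega$. So (8) gives
$$D(z,\omega_t)-D(u_t,\omega_t)=(1-q)\big[D(z,\omega_{t-1})-D(u_t,\omega_{t-1})\big]-qG(u_t,z)-\langle e_t,z-u_t\rangle,$$
and hence
$$D(z,\omega_t)+qG(u_t,z)\le(1-q)D(z,\omega_{t-1})+\tfrac12\rho_t^2+\rho_t\|z-u_t\|. \tag{9}$$

Put $u_0=a$, $p_0=(1-q)^M$, and $p_t=q(1-q)^{M-t}$ for $1\le t\le M$. These weights sum to one. Define
$$E=B\Big(\sum_{t\ge1}p_t\rho_t^2\Big)^{1/2},\qquad W(z)=\Big(\sum_{t\ge0}p_t\operatorname{dist}(z,u_t)^2\Big)^{1/2}.$$
Unroll (9) and add $p_0G(a,z)$ to both sides. By (7) and the Cauchy–Schwarz inequality,
$$D(z,\omega_M)+\sum_{t\ge0}p_tG(u_t,z)\le\tfrac12\zeta_0^2+\tfrac12E^2+E\,W(z). \tag{10}$$

We first apply (10) with $z=z^*$. Let $V=W(z^*)$ and $z_M=z(\omega_M)$. By (3),
$$\operatorname{dist}(z^*,z_M)^2+(V-E)^2\le\zeta_0^2+2E^2 .$$
Consequently,
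$$\operatorname{dist}(z^*,z_M)\le\zeta_0+1.5E,\qquad V\le\zeta_0+2.5E. \tag{11}$$

Lemma 1 gives $\operatorname{dist}(z_t^*,a)\le2\rho_t+\operatorname{dist}(u_t,z^*)+r$. Substituting this into the definition of $\rho_t$ and rearranging,
$$\rho_t\le2\eta\big(\operatorname{dist}(u_t,z^*)+r\big)+2\zeta_{\ell-1}.$$
By Minkowski's inequality, $E\le(V+r)/50+2B\zeta_{\ell-1}$. Together with (11) and $\zeta_0\le B\zeta_{\ell-1}$, this yields
$$E\le r/25+5B\zeta_{\ell-1}=R/5 .$$
By (6), the sensitivity of $\omega_M$ is at most $B\sum_{t\ge1}p_t\rho_t\le E\le R$.

It remains to exhibit a witness. Let $\bar u=\sum_{t\ge0}p_tu_t$. Unrolling (8) gives
$$\omega_M=\theta-\tau J(\bar u-a)+\bar e,\qquad\|\bar e\|_*\le B\sum_{t\ge1}p_t\rho_t\le E .$$
It follows that $D(\bar u,\omega_M)=G(\bar u,z_M)+\langle\bar e,z_M-\bar u\rangle$. Apply (10) with $z=z_M$, and use the convexity of $G$ and the bound $\|z_M-\bar u\|\le W(z_M)$. We obtain
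$$\|\bar e\|_*^2+2D(\bar u,\omega_M)\le\zeta_0^2+2E^2+4E\,W(z_M).$$
By (11), $W(z_M)\le V+\operatorname{dist}(z^*,z_M)\le2\zeta_0+4E$. Since $E\le R/5$ and $\zeta_0\le R/25$, the right-hand side is at most $20(R/5)^2\le R^2$. ∎

Moving the anchor improves the factor $1/5$ to $\eta$.

**Lemma 3.** *$(\mathrm H_{\ell-1})$ implies $(\mathrm H_\ell)$.*

*Proof.* Let $\zeta'=25B\zeta_{\ell-1}$, so that $\zeta_\ell=2S\zeta'$. Let $r_s$ be the distance from $a_s$ to the solution of problem number $s$, namely $(\tau_\ell,\theta_s,a_s)$. By Lemma 2, epoch $s$ returns an $R_s$-solution of this problem, where $R_s=r_s/5+\zeta'$. Lemma 1 gives $\operatorname{dist}(a_{s+1},a_s)\le R_s+r_s$.

Passing from problem $s$ to problem $s+1$ changes $\theta+\tau_\ell Ja$ by $\tau_\ell(J(a_{s+1}-a_s)-g_s)$. The norm of this vector is at most
$$\varepsilon_s:=\tfrac\eta4\operatorname{dist}(a_{s+1},a_s)\le\tfrac\eta4(1.2\,r_s+\zeta').$$
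By both parts of Lemma 1, $r_{s+1}\le R_s+\varepsilon_s\le r_s/4+1.1\zeta'$. Hence $r_s\le4^{-s}r_0+1.5\zeta'$, which gives
$$R_S\le4^{-S}r_0/5+1.3\zeta',\qquad\sum_{s<S}\varepsilon_s\le0.4\,\eta r_0+0.7\,S\zeta'. \tag{12}$$
Let $\rho=R_S+\sum_{s<S}\varepsilon_s$. By Lemma 1, the output is a $\rho$-solution of problem $0$. Its sensitivity is at most $\rho$, because $\theta_S$ has sensitivity $\sum_{s<S}\varepsilon_s$ and the last epoch adds at most $R_S$. Since $4^{-S}\le\eta$, (12) gives $\rho\le\eta r_0+\zeta_\ell$. ∎

We can now prove correctness. At the top level, problem number $S$ has the same solution as $(T,\theta+e,z(0))$. By Lemma 1 and (12), the distance from $z(\omega)$ to this solution is at most $R_S\le\zeta/5+0.65\zeta\le\zeta$.

For stability, consider a call at level $\ell$. By (12), each $\theta_s$ has sensitivity at most $\eta\Delta+\zeta$. By (6) and $(\mathrm H_{\ell-1})$, passing from $\theta_s$ to any $\omega_t$, or to the input of an inner call, adds at most
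$$B(\eta\Delta+\zeta_{\ell-1})\le\Delta/100+\zeta .$$
Each level thus contributes at most $\Delta/50+2\zeta\le\Delta$. Summing over the $L$ levels concludes the proof of Theorem 1. ∎

## 5 Applications

In this section $L=1+\lceil2/\nu\rceil$. We will always have $T=\tilde O(1/\epsilon)$, so that $B^2=\tilde O(\epsilon^{-\nu})$. The parameters $\Delta$, $\Lambda$ and $1/\zeta$ will be polynomial in $T$. Therefore $S\eta=O(\log T/B)=O(1)$.

### 5.1 The Entropic Regularizer

On the simplex we use $\psi_0(p)=2\sum_ip_i\ln p_i$, which is $1$-strongly convex with respect to $\|\cdot\|_1$. Its mirror map is $z(\omega)_i\propto e^{\omega_i/2}$, and its divergence is twice the Kullback–Leibler divergence. As the metric we take the scaled Hellinger distance
$$h(p,p')=2\big\|\sqrt p-\sqrt{p'}\big\|_2\le\sqrt8 .$$
Condition (3) follows from the standard inequalities $\|p-p'\|_1\le h(p,p')$ and $\mathrm{KL}(p\|p')\ge h(p,p')^2/4$.

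We call a polynomially bounded vector $\omega\in\mathbb R^N$ **$C$-accessible** if two conditions hold:

- For a classical index $i$, the entry $\omega_i$ can be read exactly in time $C$.
- A quantum circuit of size $C$ maps $i$ to a number $\omega_i\pm O(1)$.

The circuit can be run in superposition. It need not give the same answer in different runs. The following lemma is proved in Appendix A.

**Lemma 4.** *Let $A$ have $N$ columns, polynomially many rows, and entries in $[-1,1]$. Let $\omega,\omega'$ be $C$-accessible, let $p=z(\omega)$ and $p'=z(\omega')$, and let $\delta\in(0,1]$. Each of the following can be done in time $\tilde O(C\sqrt N/\delta)$.*

1. *Construct a circuit of size $\tilde O(1/\delta)$ that maps every $i$ to a number $(A(p'-p))_i\pm\delta\,h(p,p')$.*
2. *Output a probability vector $\hat p$ such that $\|A(\hat p-p)\|_\infty\le\delta$ except with negligible probability, and $\|\mathbb E[A(\hat p-p)]\|_\infty\le2\delta^2$.*

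### 5.2 Matrix Games

*Proof of Theorem 2.* Let $\mathcal Z$ be the product of two simplices, and set
$$\psi(x,y)=\psi_0(x)+\psi_0(y),\qquad\|(x,y)\|^2=\|x\|_1^2+\|y\|_1^2,\qquad J(x,y)=(-Ay,\,A^\top x).$$
Let $\operatorname{dist}^2$ be the sum of $h^2$ over the two blocks. The assumptions of Section 2 hold with $\Delta=4$, and $\operatorname{gap}(z)=\max_{u\in\mathcal Z}\langle-Jz,u\rangle$.

Take $T=\Theta(\log(2N)/\epsilon)$ and $\zeta=1/T$. The first anchor $a=z(0)$ is uniform, so (5) applies to it without preprocessing. We let each entry of $\theta$ be $-T(Ja)_i\pm1$, at a cost of $\tilde O(T)$ per entry.

By Theorem 1, $z(\omega)$ is within distance $1/T$ of a point $\tilde z$ that satisfies
$$e'-TJ\tilde z\in\partial\psi(\tilde z),\qquad\|e'\|_*\le\sqrt2+S\eta=O(1). \tag{13}$$
For every $u\in\mathcal Z$, the subgradient inequality gives
$$T\langle-J\tilde z,u\rangle\le\psi(u)-\psi(\tilde z)+\Delta\|e'\|_*\le4\ln N+O(1).$$
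The gap is $\sqrt2$-Lipschitz. So $\operatorname{gap}(z(\omega))\le\epsilon/2$ when the constant in $T$ is large enough. We now give two implementations.

**Explicit implementation.** Store all vectors, and compute each entry of each product by (5). This is valid because $\|p'-p\|_1\le h(p,p')$. A product of accuracy $\delta$ takes time $\tilde O(N/\delta)$. By Theorem 1 the total time is $\tilde O(NBT)$.

**Lazy implementation.** Store each block of each product as the circuit given by Lemma 4(1). Entry $i$ of the product is, by definition, the outcome of one run of this circuit on $i$. We perform that run the first time the entry is needed, and we store its outcome. Given the circuit, the runs are independent. The process therefore has the same distribution as one that generates all entries immediately. The entries of $\theta$ are treated in the same way.

Suppose that all products so far are valid. We claim that both blocks of every dual vector formed so far are $C$-accessible with $C=\tilde O(BT)$.

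To read entry $i$ exactly, fetch or generate entry $i$ of $\theta$ and of all earlier products. Then repeat the vector operations on this single coordinate. By the cost bound of Theorem 1, this takes time $\tilde O(BT)$.

The approximating circuit does the same, but it uses fresh coherent runs in place of the stored outcomes. A fresh entry and a stored entry of a product are both within the tolerance of the exact value. By the stability bound of Theorem 1, the result differs from the exact entry of the dual vector by at most $2L\Delta+2=O(1)$. This proves the claim.

Both anchors of the next product are mirror images of accessible vectors. Lemma 4(1) therefore supplies that product, and by induction all products are valid. Their total cost is
$$\tilde O\Big(C\sqrt N\sum_j1/\delta_j\Big)=\tilde O\big(\sqrt N\,B^2T^2\big).$$
Finally, apply Lemma 4(2) to both blocks of $\omega$ with $\delta=\epsilon/4$. This gives explicit strategies with gap at most $\epsilon$, within the same time bound. Choosing the faster implementation proves the theorem. ∎

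### 5.3 Lasso, Logistic Regression and SVM

*Proof of Theorem 3.* It suffices to reach accuracy $O(\epsilon)$. We first replace the data by $O(\log(2d)/\epsilon^2)$ uniformly drawn examples. With probability at least $0.9$, this changes $P(w)-P(0)$ by at most $\epsilon$ uniformly over the $L_1$ ball [20, Chapter 26]. From now on $n$ denotes the size of this sample.

Let $X$ be the $n\times2d$ matrix with rows $(x_i,-x_i)$. We may then take $w$ in the simplex of dimension $N=2d$. Set $\lambda=\epsilon/(4\ln(4d))$, $T=1/\sqrt{\lambda\gamma}$ and $\zeta=\lambda$, and define
$$\psi(w,\alpha)=\psi_0(w)+\frac1{\lambda n}\sum_i\phi_i^*(\alpha_i),\qquad\|(w,\alpha)\|^2=\|w\|_1^2+\frac\gamma{\lambda n}\|\alpha\|_2^2,$$
$$TJ(w,\alpha)=\frac1{\lambda n}\big(X^\top\alpha,\,-Xw\big).$$
The metric is obtained from this norm by replacing the $L_1$ distance with $h$.

Each $\phi_i^*$ is $\gamma$-strongly convex and has its domain in $[-1,1]$. We also have $\|X^\top\alpha\|_\infty\le\sqrt n\|\alpha\|_2$ and $\|Xw\|_2\le\sqrt n\|w\|_1$. Hence the assumptions of Section 2 hold with $\Delta=4\sqrt{\gamma/\lambda}$. On the second block the mirror map is $\alpha_i=\phi_i'(\lambda n\omega_i)$.

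We store the second block explicitly and the first block lazily. A product of accuracy $\delta$ is computed as follows.

- The $n$ entries of $X(w'-w)$ are obtained to within $\delta\,h(w,w')$, using Lemma 4(1).
- The entries of $X^\top(\alpha'-\alpha)$ are generated on demand by (5), with the finer accuracy $\delta/\Delta$.

Such a product is valid. Its first block uses only a $1/\Delta$ fraction of the tolerance, so its error has dual norm at most $\sqrt{\delta^2+8\delta^2}=3\delta$.

For $a=z(0)$, the second block of $Ja$ is zero. We take each entry in the first block of $\theta$ to be $-T(Ja)_j\pm1$, at a cost of $\tilde O(1/\lambda)$ per entry.

As in Section 5.2, a fresh recomputation of an entry in the first block differs from the exact entry by at most $2L+2$. The first block of every dual vector is therefore $C$-accessible with $C=\tilde O(\Delta BT)=\tilde O(B/\epsilon)$. The total time is
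$$\tilde O\big((C\sqrt d+n)\,BT\big),$$
which is the claimed bound.

We turn to the accuracy. By Theorem 1, $z(\omega)$ is within distance $\lambda$ of a point $(\tilde w,\tilde\alpha)$ that satisfies the inclusion in (13), now with $\|e'\|_*\le1+S\eta=O(1)$. The second block of this inclusion says that
$$\tilde\alpha_i=\phi_i'\big((X\tilde w)_i+b_i\big),\qquad\text{where}\qquad\tfrac1n\|b\|_2^2\le\lambda\gamma\|e'\|_*^2 .$$
By smoothness,
$$\phi_i((X\tilde w)_i)\le\tilde\alpha_i(X\tilde w)_i-\phi_i^*(\tilde\alpha_i)+\frac{b_i^2}{2\gamma}.$$
For every $w$ in the simplex we also have $\phi_i((Xw)_i)\ge\tilde\alpha_i(Xw)_i-\phi_i^*(\tilde\alpha_i)$. Subtracting, averaging over $i$, and using the first block of the inclusion,
$$P(\tilde w)-P(w)\le\tfrac1n\tilde\alpha^\top X(\tilde w-w)+O(\lambda)\le\lambda\big(\psi_0(w)-\psi_0(\tilde w)\big)+O(\lambda)=O(\epsilon).$$
Since $P$ is $1$-Lipschitz in $\|\cdot\|_1$, the first block $p$ of $z(\omega)$ is also $O(\epsilon)$-accurate.

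We output the vector $\hat p$ of Lemma 4(2) with $\delta=1/T$. By smoothness and $|\phi_i'|\le1$,
$$\mathbb E[P(\hat p)]\le P(p)+2\delta^2+\delta^2/\gamma\le P(p)+3\lambda .$$
Markov's inequality, applied to the suboptimality of $\hat p$, concludes the proof. ∎

For **Lasso** with labels $y_i\in[-1,1]$, take $\phi_i(a)=\frac14(a-y_i)^2$ on $[-1,1]$ and extend it linearly. Theorem 3 with $\gamma=1$ gives the runtime $\tilde O(\epsilon^{-\nu}(\sqrt d/\epsilon^{1.5}+1/\epsilon^{2.5}))$. For $d\ge1/\epsilon^2$ this matches the $\Omega(\sqrt d/\epsilon^{1.5})$ query lower bound of Chen and de Wolf [9], up to the factor $\tilde O(\epsilon^{-\nu})$.

The same runtime holds for $L_1$-constrained **logistic regression**. For $L_1$-constrained **SVM**, we smooth the hinge loss with $\gamma=\epsilon$ as in [21], and obtain the runtime $\tilde O(\epsilon^{-\nu}(\sqrt d/\epsilon^2+1/\epsilon^3))$.

## 6 Discussion and Open Problems

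Recursing on the inner–outer iteration makes the sum of the inverse accuracies almost as small as the number of steps, in any norm. On a quantum computer this is enough to obtain the optimal exponents for matrix games and for high-dimensional Lasso. It does not settle the classical runtime question of [21]. Two further questions remain.

**Open Problem 1.** Can the factor $\epsilon^{-\nu}$ be replaced by a polylogarithm? Our procedure loses logarithmic factors at each level and a factor $B$ at the bottom of the recursion.

**Open Problem 2.** Theorem 1 also applies to the von Neumann entropy, but our lazy implementation works coordinate by coordinate. Is there an analogous implementation for semidefinite programs?

## Appendix A. Proof of Lemma 4

We use the following tail bound [4]. Let $t\ge4$ be even. A sum of $t$-wise independent variables in $[0,1]$, with total mean $\mu$, deviates from $\mu$ by more than $2\sqrt{t\mu+t^2}$ with probability at most $8\cdot2^{-t}$. We take $t$ logarithmic, so that this probability is negligible.

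Let $w_i=e^{\omega_i/2}$ and $Z=\sum_iw_i$, and define $w'$ and $Z'$ in the same way. By accessibility, a circuit of size $O(C)$ computes an estimate $\hat w_i$ within a constant factor $K$ of $w_i$.

**Normalization.** For a guess $\hat Z$, pick $i$ uniformly and accept with probability $\min\{1,\hat w_i/\hat Z\}$. The acceptance probability is at least $1/N$ if $\hat Z\le Z/K$. It is at most $1/(4N)$ if $\hat Z\ge4KZ$. Amplitude estimation separates these cases in time $\tilde O(C\sqrt N)$. A binary search over $\log\hat Z$, followed by a constant rescaling, gives $\hat Z\le Z\le O(\hat Z)$. We obtain $\hat Z'$ in the same way.

**Sampling.** For an integer $k\ge400$, let
$$q_i=\min\big\{1,\ k(w_i/\hat Z+w_i'/\hat Z')\big\}.$$
Then $q_i\ge\min\{1,k(p_i+p_i')\}$ and $\sum_iq_i=O(k)$. Let $U_i$ be the fractional part of $\sum_{j<t}\beta_ji^j$, where the $\beta_j$ are independent and uniform on $[0,1]$. The $U_i$ are uniform and $t$-wise independent, because a nonsingular integer matrix preserves the uniform measure on the torus. Define the sample
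$$I=\{i:U_i\le q_i\}.$$

We can list $I$ in time $\tilde O(C\sqrt{Nk})$, as follows. Let $\hat q_i$ be $q_i$ computed from the estimated weights, and test whether $U_i\le K\hat q_i$. This test accepts every element of $I$. It rejects every element outside $I^+=\{i:U_i\le K^2q_i\}$. By the tail bound, $|I^+|\le b/4$ for a known integer $b=\tilde O(k)$.

If $b\ge N$, we read all entries exactly. Otherwise, choose a prime between $N$ and $2N$. Apply a random affine bijection modulo this prime, and cut the range into at most $b$ intervals of equal length, except possibly the last. Two indices share an interval with probability at most $1/b$. So a given $i\in I$ is the only element of $I^+$ in its interval with probability at least $3/4$. In that case amplitude amplification finds it with constant probability, using $O(\sqrt{N/b})$ tests.

We search all intervals and repeat logarithmically many times. This gives $\tilde O(b)$ candidates that include $I$. Reading their weights exactly determines $I$.

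**The estimator.** For $f\in\mathbb R^N$ let $Y(f)=\sum_{i\in I}f_i/q_i$. By pairwise independence,
$$\mathbb E[Y(f)]=\sum_if_i,\qquad\operatorname{Var}Y(f)=\sum_i\frac{f_i^2(1-q_i)}{q_i}\le\frac1k\sum_i\frac{f_i^2}{p_i+p_i'}. \tag{14}$$
Define $\hat p_i=p_i/(q_iY(p))$ for $i\in I$ and $\hat p_i=0$ otherwise, and define $\hat p'$ in the same way. If $I$ is empty, let both be a fixed vertex. These are probability vectors. They can be computed without knowing $Z$ or $Z'$, which cancel.

**Part 1.** Let $f=p'-p$, $v=\hat p'-\hat p$ and $h=h(p,p')$. Fix a row $c$ of $A$, and let $cf$ denote the entrywise product. We have $\|f\|_1\le h$, $\sum_if_i=0$ and $\sum_if_i^2/(p_i+p_i')\le h^2/2$.

By (14) and Chebyshev's inequality, with probability at least $0.96$ we have both $|Y(p')-1|\le10/\sqrt k\le1/2$ and
$$\max\Big\{|Y(f)|,\ \ |Y(cf)-\langle c,f\rangle|,\ \ Y(|f|)-\|f\|_1\Big\}\le\frac{10h}{\sqrt k}.$$
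For $i\in I$ we have $Y(p')\,v_i=f_i/q_i-Y(f)\,\hat p_i$. Therefore
$$Y(p')\,\langle c,v-f\rangle=\big(Y(cf)-\langle c,f\rangle\big)-Y(f)\langle c,\hat p\rangle-\big(Y(p')-1\big)\langle c,f\rangle .$$
On the above event, these two identities give
$$\|v\|_1\le4h,\qquad|\langle c,v-f\rangle|\le60h/\sqrt k. \tag{15}$$

Take $k=\lceil(120/\delta)^2\rceil$, and generate logarithmically many independent copies of $v$. By Hoeffding's inequality and a union bound, for every row $c$ a majority of the copies satisfy (15). On input $i$, our circuit estimates $(Av)_i$ for each copy by (5) with accuracy $\delta/8$, and returns the median. Each copy that satisfies (15) gives an error of at most $\delta h/2+\delta h/2$, and hence so does the median.

**Part 2.** Take $\omega'=\omega$. For $c\in[0,1]^N$, the variable $k(Y(cp)-\langle c,p\rangle)$ is a centered sum of $t$-wise independent variables in $[0,1]$ with total mean at most $k$. Indices with $q_i=1$ contribute nothing to it.

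Apply the tail bound to the all-ones vector and to the positive and negative parts of the rows of $A$. For a suitable $k=\tilde O(1/\delta^2)$, we get $|Y(p)-1|\le\delta$ and $\|A(\hat p-p)\|_\infty\le\delta$, except with negligible probability. Finally,
$$\hat p-p=Y(p)(\hat p-p)+(1-Y(p))(\hat p-p).$$
The first term has mean zero. The image of the second term under $A$ has expected $L_\infty$ norm at most $\delta^2$ plus a negligible amount; on the failure event we use Cauchy–Schwarz and (14). ∎

## Appendix B. Proof of Theorem 4

We use two published results about the bounded-error quantum query complexity $Q(F)$ of a partial Boolean function $F$.

- **Adversary bound** [2]. Consider a nonempty relation between $0$-inputs and $1$-inputs in which every participating input has at least $r$ partners. Let $l_{x,j}$ be the number of partners of $x$ that differ from it in position $j$. If $l_{x,j}\,l_{y,j}\le l$ whenever partners $x,y$ differ in position $j$, then $Q(F)=\Omega(r/\sqrt l)$.
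- **Direct product theorem** [15]. There is a constant $c_1>0$ such that computing $k$ independent instances of $F$ with success probability at least $e^{-c_1k}$ requires $\Omega(k\,Q(F))$ queries.

Let $s,m\ge2$ be even. An input of our function $F$ consists of $s$ rows in $\{\pm1\}^m$. One row is **special** and has sum $0$. The others are **ordinary** and have sum $-2$. The value of $F$ indicates whether the special row lies in the first half.

Relate $x$ to $y$ if $y$ is obtained by flipping a $+1$ in the special row of $x$ and a $-1$ in a row of the other half. This relation is symmetric, and each input has $r=\frac m2\cdot\frac s2(\frac m2+1)$ partners. At a position where two partners differ, one of the two counts is $\frac m2$ and the other is $\frac s2(\frac m2+1)$. So $l=r$, and
$$Q(F)=\Omega(m\sqrt s).$$

Fix a small constant $\beta>0$, and choose the parameters as follows:

- $k$ is the largest power of two with $k\le\min\{N/4,\ \beta/(32\epsilon^2)\}$.
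- $m$ is the largest power of two with $m\le\min\{k/8,\ \beta/(8\epsilon)\}$.
- $s$ is the largest even integer with $s\le N/(2k)$.

For suitable $N_0$ and $\epsilon_0$, we have $s,m\ge2$ and $k$ is as large a constant as we need. Let $H_k$ and $H_m$ be the Sylvester–Hadamard matrices, whose first rows are all ones.

**The game.** We are given $k$ instances of $F$. In each of them, independently, we permute the $m$ columns at random. The game has $ks$ data rows, in one group per instance, and $2(m-1)$ helper rows. It has two kinds of columns.

- There are $m$ probe columns. In these, the data rows contain the permuted input. The helper rows contain the nonconstant rows of $H_m$ and their negatives.
- There are $2k$ control columns $(j,\pm)$. In these, a data row of group $g$ has the entry $\pm\big((H_k)_{jg}-\frac12\mathbf 1[j=1]\big)$. A helper row has the entry $\mp\frac12\mathbf 1[j=1]$.

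We pad to size $N\times N$ by duplicating a helper row and a column. All entries are in $[-1,1]$, and a query to the game costs $O(1)$ queries to the input.

For a row strategy $x$, let $\sigma\in\mathbb R^k$ list the masses of the groups. The payoff of $x$ against column $(j,\pm)$ is
$$\pm\big(H_k(\sigma-\tfrac1{2k}\mathbf 1)\big)_j. \tag{16}$$

**The value is nonnegative with probability at least $7/8$.** Put mass $1/(2k)$ on each special row. These rows contribute a vector $\mu\perp\mathbf 1$ to the probe columns. They are independent and have mean zero, so $\mathbb E\|\mu\|_2^2=m/(4k)\le1/32$. Thus $\|\mu\|_2\le1/2$ with probability at least $7/8$.

The coefficients of $\mu$ in the rows of $H_m$ have $L_1$ norm at most $\|\mu\|_2$. We can therefore cancel $\mu$ with mass at most $1/2$ on helper rows. We split any remaining mass equally between two opposite helper rows. The resulting strategy has payoff zero against the probe columns and, by (16), against the control columns.

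**Decoding.** Suppose that the value is nonnegative and that $(x,y)$ is an $\epsilon$-equilibrium. Then $x$ has payoff at least $-\epsilon$ against every column.

Averaging over the probe columns shows that the ordinary rows have total mass at most $\epsilon m/2$. So at most $4k\epsilon m\le\beta k/2$ groups have ordinary mass at least $1/(8k)$.

By (16) and $H_k^\top H_k=kI$, we have $\|\sigma-\frac1{2k}\mathbf 1\|_2\le\epsilon$. So at most $16k^2\epsilon^2\le\beta k/2$ groups have $\sigma_g<1/(4k)$.

In every other group, the special row is the heaviest row of $x$. Hence, with probability at least $2/3-1/8>1/2$, an algorithm for the game determines all but at most $\beta k$ of the $k$ values of $F$.

Now flip the answers in a uniformly random subset of size at most $\beta k$. All answers are then correct with probability at least $\frac12(\beta/e)^{\beta k}$. This exceeds $e^{-c_1k}$ for small $\beta$ and large $k$. By the direct product theorem, the number of queries is
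$$\Omega(km\sqrt s)=\Omega\big(m\sqrt{Nk}\big).$$
Substituting $m=\Theta(\min\{N,1/\epsilon\})$ and $k=\Theta(\min\{N,1/\epsilon^2\})$ proves the theorem. ∎
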